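# THE SPARSEST POISSON SUPERPOSITION OF A HARD CORE PROCESS AT LOW ACTIVITY

Claude

*Autonomous unpublished manuscript*

A hard core point process with activity β can be turned into a Poisson process with intensity β by adding points. We ask how much lower the Poisson intensity can be, for the stationary process on $\mathbb R^d$ with hard core distance one. It is always at least $\beta\exp(-v_d\,p(\beta))$, where $p$ is the pressure and $v_d$ is the volume per point in a densest sphere packing. In the plane this bound is attained for all sufficiently small β, so the least intensity is then exactly $\beta\exp(-\sqrt3\,p(\beta)/2)$. In every dimension, as $\beta\to0$, the fraction of the added points that can be dispensed with is asymptotically between $1/(2^{d+1}\Delta_d)$ and $1/(2^d\Delta_d)$, where $\Delta_d$ is the optimal packing density. The planar result rests on a version of Thue's packing theorem for half-discs, and on a path of Gibbs processes which increases in the stochastic order.

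*AMS 2000 subject classifications:* Primary 60G55, 60E15; secondary 52C15, 82B21.

*Keywords and phrases:* complementary point process, hard core process, innovation, pressure, sphere packing, stochastic domination.

## 1. Introduction.

A point process whose Papangelou intensity is bounded by β can be coupled to lie inside a Poisson process with intensity β (Preston, 1977; Georgii and Küneth, 1997). Møller and Berthelsen (2012) made a statistical tool of this fact. Starting from an observed pattern $X$, they generate a complementary pattern $Y$ such that $X\cup Y$ is Poisson with intensity β if the model for $X$ is right. In their Remark 5 they observe that the added points can mask the data. This suggests asking how few added points would suffice if any construction of $Y$ were allowed.

We study this question for the stationary hard core process with activity β and hard core distance one, which is the Strauss process with interaction parameter zero. Let $\alpha^*$ be the least intensity of a homogeneous Poisson process obtainable from it by superposition. Section 2 gives the definitions. Section 3 shows that $\alpha^*\ge\beta\exp(-v_d\,p(\beta))$ for all dimensions and activities, where $p$ is the pressure and $v_d$ is the least volume per point of a configuration obeying the hard core. The obstruction is that the Poisson process must contain nearly optimal packings at least as often as $X$ does.

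At low activity such packings are extremely rare. Nevertheless, in the plane they turn out to be the only obstruction. Our main result, Theorem 2 in Section 5, is that
$$\alpha^*=\beta\exp\Big(-\frac{\sqrt3}{2}\,p(\beta)\Big)\qquad\text{for } d=2 \text{ and all sufficiently small }\beta .$$
We first thin a Poisson process by sweeping a line across it, which leaves a Gibbs process with an interaction given by the area of a union of half-discs. We then reach this process from $X$ by births alone. The birth rates are obtained from an expansion given in Section 4. They are non-negative because of a sharp inequality for half-discs, which is proved in Appendix A.

Section 6 treats all dimensions as $\beta\to0$. In this limit, a fraction $\sqrt3/(2\pi)\approx27.6\%$ of the points added in a superposition with intensity β can be saved in the plane, and no more. In general the best saving determines the optimal sphere packing density up to a factor of two. By a theorem of Klartag (2025) it is therefore $O(d^{-2})$.

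The closest earlier work is Hofer-Temmel (2019), who constructed the hard core process as an explicit thinning of a Poisson process with intensity β, and who left open in his Section 3.4 whether a smaller intensity would do. Our results answer this for the stationary process at low activity. The thinnings of Hofer-Temmel and Houdebert (2019) and Last and Otto (2023) also start from the bound on the Papangelou intensity. For lattice fields, Liggett and Steif (2006) found exact thresholds for comparison with product measures under a positive association assumption, by revealing the sites one at a time. The hard core process is not positively associated, and our coupling is of a different kind.

## 2. Preliminaries.

**2.1. *Assumptions and notation.*** We write $|\cdot|$ for both distance and Lebesgue measure, $n(x)$ for the number of points in $x$, and $x\cup u$ for $x\cup\{u\}$. Let $B(u,r)$ be the open ball with centre $u$ and radius $r$, and put
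$$B(u)=B(u,1),\qquad B(x)=\bigcup_{u\in x}B(u),\qquad \omega_d=|B(0)|.$$
A *packing* is a configuration whose points are at least distance one apart. If $N_L$ is the largest size of a packing in $[0,L]^d$, then $L^d/N_L$ has a limit $v_d$, and the optimal sphere packing density is $\Delta_d=2^{-d}\omega_d/v_d$. We have $v_1=1$, and $v_2=\sqrt3/2$ by Thue's theorem.

Let Poisson$(S,\alpha)$ denote the law of the Poisson process on $S$ with intensity α. Throughout, $X$ is a stationary *hard core process* on $\mathbb R^d$ with activity $\beta>0$. This means that $X$ is a packing and that, for bounded Borel sets $S$, the law of $X\cap S$ given $X\setminus S$ is Poisson$(S,\beta)$ conditioned on forming a packing together with $X\setminus S$. The partition function and the pressure are
$$Z_L=\sum_{n\ge0}\frac{\beta^n}{n!}\int_{([0,L]^d)^n}1[\{x_1,\dots,x_n\}\text{ is a packing}]\,\mathrm dx_1\cdots\mathrm dx_n,\qquad p(\beta)=\lim_{L\to\infty}\frac{\ln Z_L}{L^d}.$$
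The limit exists, $0\le p(\beta)\le\beta$, and the law of $X$ is unique for small β; see Ruelle (1969).

For finite point processes, write $U\preceq U'$ if $\mathrm EF(U)\le\mathrm EF(U')$ for all bounded measurable $F$ that are increasing under inclusion. By Strassen (1965), this holds if and only if there is a coupling with $U\subseteq U'$. Call α *attainable* if $X\cap S\preceq$ Poisson$(S,\alpha)$ for every bounded Borel set $S$. Equivalently, in every window $S$ there is a complementary process $Y$ such that $(X\cap S)\cup Y$ follows Poisson$(S,\alpha)$. The attainable intensities form an interval $[\alpha^*,\infty)$, and $\alpha^*\le\beta$.

Stationarity matters here. For a hard core process confined to a window $S$ of diameter less than one, void probabilities force $\alpha\ge\ln(1+\beta|S|)/|S|$, which tends to β as $|S|\to0$.

**2.2. *Finite processes and innovations.*** Let $L$ be a large integer, let $Q=[-L/2,L/2)^d$, and let $\mathbb T$ be $Q$ regarded as a torus. A *weight* is a non-negative function $W$ of the finite subsets of $Q$ with $W(\emptyset)=1$ and $W(x\cup u)=\lambda(x,u)W(x)$, where λ is bounded. It defines a point process with density proportional to $W$, Papangelou intensity λ, and normalizing constant
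$$Z(W)=\sum_{n\ge0}\frac1{n!}\int_{Q^n}W(\{x_1,\dots,x_n\})\,\mathrm dx_1\cdots\mathrm dx_n .$$
The following standard lemma lets us change boundary conditions. A proof is included in Appendix A.

**Lemma 1.** *Let $W,W'$ be weights whose Papangelou intensities are bounded by $\bar\lambda\le(2^{d+1}\omega_d)^{-1}$. Suppose that, for $u$ at distance more than 2 from $\partial Q$, the two intensities coincide and depend on $x$ only through $x\cap B(u,2)$. Then:*

(a) $|\ln Z(W)-\ln Z(W')|\le4d\bar\lambda L^{d-1}$;

(b) *if $m\in\mathbb N$ and $S\subset Q$ is at distance more than $2m$ from $\partial Q$, the restrictions of the two processes to $S$ are within $2^{-m}\bar\lambda|S|$ in total variation.*

On $\mathbb T$, distances and balls refer to the torus metric. We only use weights which are translation invariant and are positive exactly on the packings. Write $A(x)=\mathbb T\setminus B(x)$ for the region where a point can be added to $x$.

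A *score* is a bounded, measurable, translation invariant function $h(x,u)$, defined for packings $x\subset\mathbb T$ and $u\in x$. It has *domain* $K$ if it depends on $x$ only through $x\cap(u+K)$. It is *local* if its bound and the radius of a ball serving as its domain can be chosen independently of $L$. Put
$$\Sigma h(x)=\sum_{u\in x}h(x,u),\qquad Ih(x)=\Sigma h(x)-\int_{A(x)}\lambda(x,u)h(x\cup u,u)\,\mathrm du .$$
Thus $Ih$ is an *innovation* in the sense of Baddeley *et al.* (2005). If $U$ has Papangelou intensity λ, the Georgii–Nguyen–Zessin formula (see Møller and Waagepetersen, 2004) gives, for bounded $F$,
$$\mathrm E[F(U)\,Ih(U)]=\mathrm E\int_{A(U)}\lambda(U,u)\,h(U\cup u,u)\,[F(U\cup u)-F(U)]\,\mathrm du. \tag{1}$$
In particular $\mathrm E\,Ih(U)=0$.

**Lemma 2.** *For $0\le b\le b_1$, let $U_b$ have weight $W_b$ on $\mathbb T$, where on packings $\ln W_b$ is continuously differentiable in $b$ with bounded derivative. Suppose that for each $b$ there is a score μ such that, for almost all packings, $\mu\ge0$ and $\partial_b\ln W_b-I\mu$ is constant, with $I$ referring to $W_b$. Then $U_0\preceq U_{b_1}$.*

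*Proof.* We have $\partial_b\mathrm EF(U_b)=\mathrm{Cov}(F(U_b),\partial_b\ln W_b(U_b))=\mathrm E[F(U_b)\,I\mu(U_b)]$. By (1), this is non-negative for increasing $F$. ∎

The condition says that the law of $U_b$ evolves like that of a pure birth process with birth rate $\lambda(x,u)\mu(x\cup u,u)$.

## 3. A lower bound on the intensity.

**Theorem 1.** *For every $d\ge1$ and $\beta>0$, we have $\alpha^*\ge\beta\exp(-v_d\,p(\beta))$.*

*Proof.* By the Georgii–Nguyen–Zessin formula, the $n$th order product density of $X$ at a packing $x$ with $n$ points is
$$\rho^{(n)}(x)=\beta^n\,\mathrm P(X\cap B(x)=\emptyset).$$
If α is attainable, then $\rho^{(n)}\le\alpha^n$ almost everywhere.

Take $n=N_L$. Slightly dilating an optimal packing shows that the $n$-point packings in $[-1,L+1]^d$ have positive measure. For each of them, $B(x)\subseteq[-2,L+2]^d$. Whatever the configuration outside this last cube, the cube is empty with conditional probability at least $1/Z_{L+4}$. Hence $\alpha^n\ge\beta^n/Z_{L+4}$. Take $n$th roots and let $L\to\infty$. ∎

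**Remark 1.** On the line, equality holds for all β. There $X$ is the classical hard rod process, whose gaps are one plus independent exponential variables of rate $p$, where $p\mathrm e^p=\beta$. It is obtained by passing a Poisson process of intensity $p=\beta\mathrm e^{-p}$ through a counter with dead time one.

In any dimension, void probabilities give the simpler bound $\alpha^*\ge p(\beta)$. In the plane this is weaker than Theorem 1 for small β, since $p(\beta)=\beta-\pi\beta^2/2+O(\beta^3)$.

## 4. Turning a sum of scores into an innovation.

To apply Lemma 2, we need to write a given function as an innovation. The next result does this for $\Sigma h$, up to a multiple of $|A(x)|$. Its main feature is that the correction to $h$ is controlled by the amount of free space near $u$. The iteration is in the spirit of the Kirkwood–Salsburg equations (Ruelle, 1969), and the ordering of points by distance resembles that in Michelen and Perkins (2023).

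Put $\kappa=(2^d+1)\omega_d$, and let $K^{[m]}$ be the set of points $k-k'+\xi$ with $k,k'\in K$ and $|\xi|\le4m$.

**Proposition 1.** *Suppose that $\lambda(x,u)$ depends on $x$ only through $x\cap B(u,2)$ and is bounded by $\bar\lambda$, where $2\mathrm e\kappa\bar\lambda\le\mathrm e^{-6}$. Let $h$ be a score with domain $K\supseteq B(0,2)$ and $|h|\le M$, and put $M'=2M\bar\lambda\,\mathrm e^{|K|/\kappa}$. Then there are a score η and a constant $c$ such that*
$$I(h+\eta)(x)=\Sigma h(x)-c|A(x)|,\qquad |c|\le M', \tag{2}$$
$$|\eta(x,u)|\le M'\sum_{m\ge0}\mathrm e^{-6m}\,\big|A(x)\cap(u+K^{[m]})\big|. \tag{3}$$

*Proof.* For sequences $\mathbf w=(w_0,\dots,w_m)$ in $\mathbb T$, we define functions $g(x;\mathbf w)$ of a packing $x$, and sets $K(\mathbf w)$, recursively. A product with a vanishing factor λ is read as zero. Start with
$$g(x;w_0)=\lambda(x,w_0)\,h(x\cup w_0,w_0),\qquad K(w_0)=w_0+K .$$
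Let $\mathbf w$ have last entry $w$. For $u\in x$, put $x'=x\cap B(w,|u-w|)$ and
$$k(x,u;\mathbf w)=1[w\in A(x)]\,\{g(x'\cup u;\mathbf w)-g(x';\mathbf w)\}.$$
Then set
$$g(x;\mathbf w,u)=\lambda(x,u)\,k(x\cup u,u;\mathbf w),$$
$$K(\mathbf w,u)=\big(K(\mathbf w)\cap B(w,|u-w|)\big)\cup B(w)\cup B(u,2).$$
Call $\mathbf w$ a *chain* if $w_{j+1}\in K(w_0,\dots,w_j)$ for all $j<m$. Induction on $m$ gives the following.

(i) $g(x;\mathbf w)$ depends on $x$ only through $x\cap K(\mathbf w)$. Hence $k(x,u;\mathbf w)=0$ for $u\notin K(\mathbf w)$.

(ii) $g(x;\mathbf w)=0$ unless $\mathbf w$ is a chain and $w_m\in A(x)$. Moreover $|g(x;\mathbf w)|\le M\bar\lambda(2\bar\lambda)^m$.

(iii) For a chain, $w_m\in K(\mathbf w)\subseteq w_0+K+\{\xi:|\xi|\le2m\}$. Hence $w_m\in u+K^{[m]}$ for all $u\in K(\mathbf w)$.

We next bound the measure of the set of chains. The map $u\mapsto|K(\mathbf w)\cap B(w,|u-w|)|$ carries Lebesgue measure on $K(\mathbf w)$ to Lebesgue measure on $[0,|K(\mathbf w)|]$. Since $|B(w)\cup B(u,2)|\le\kappa$,
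$$\int_{K(\mathbf w)}\mathrm e^{|K(\mathbf w,u)|/\kappa}\,\mathrm du\le\mathrm e\int_0^{|K(\mathbf w)|}\mathrm e^{t/\kappa}\,\mathrm dt\le\mathrm e\kappa\,\mathrm e^{|K(\mathbf w)|/\kappa}.$$
Iterating, the chains $(w_0,\dots,w_m)$ with $w_0$ fixed have measure at most
$$\mathrm e^{|K|/\kappa}(\mathrm e\kappa)^m. \tag{4}$$
By translation invariance on the torus, the same bound holds with $w_m$ fixed instead.

Now put $\eta_0=h$ and, integrating over $\mathbf w\in\mathbb T^{m+1}$,
$$\eta_{m+1}(x,u)=\int k(x,u;\mathbf w)\,\mathrm d\mathbf w,\qquad J_m(x)=\int g(x;\mathbf w)\,\mathrm d\mathbf w .$$
Let $c_m$ be the integral of $g(\emptyset;\mathbf w)$ over $w_0,\dots,w_{m-1}$; it does not depend on $w_m$. By construction, $I\eta_m=\Sigma\eta_m-J_m$.

For almost every $w_m$, the points of $x$ have distinct distances to $w_m$. The sum over $u$ then telescopes, and by (ii),
$$\sum_{u\in x}k(x,u;\mathbf w)=g(x;\mathbf w)-1[w_m\in A(x)]\,g(\emptyset;\mathbf w).$$
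So $\Sigma\eta_{m+1}=J_m-c_m|A|$, and therefore
$$I(\eta_0+\dots+\eta_N)=\Sigma h-(c_0+\dots+c_{N-1})|A|-J_N .$$
By (i)–(iii) and (4), both $|c_m|$ and $|J_m|/L^d$ are at most $M'\mathrm e^{-6m}/2$, and $|\eta_{m+1}|$ is at most the $m$th term on the right of (3). Let $N\to\infty$, and take $\eta=\sum_{m\ge1}\eta_m$ and $c=\sum_{m\ge0}c_m$. ∎

## 5. The least intensity in the plane.

In this section $d=2$ and $v=\sqrt3/2$. The letter $C$ denotes absolute constants, whose values may change.

**5.1. *Thinning by a sweep.*** Let $H(u)$ be the open upper half of the disc $B(u)$, and $H(x)=\bigcup_{u\in x}H(u)$. Let $D$ follow Poisson$(Q,\alpha)$. Visit its points from the lowest to the highest, and keep a point if it is at distance at least one from all points kept so far.

Almost surely, the result is the packing $x$ if and only if $x\subseteq D$ and $D\setminus x\subseteq H(x)$. Its Janossy density is therefore $\alpha^{n(x)}\exp(-\alpha|Q\setminus H(x)|)$. So the *swept process* is contained in $D$, and on packings it has the weight
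$$W^{\rm sw}_\alpha(x)=\alpha^{n(x)}\mathrm e^{\alpha|H(x)\cap Q|},\qquad Z(W^{\rm sw}_\alpha)=\mathrm e^{\alpha L^2}. \tag{5}$$
This is the computation of Huber and Wolpert (2009) for the Matérn type III process, with height in the role of time.

The geometric input is the following result, which is proved in Appendix A. Put $\varepsilon=1/513$.

**Proposition 2.** *There are local scores σ and τ on $\mathbb T$, with σ having domain $B(0,2)$, such that the following hold.*

(a) *For all packings, $\sigma\ge0$ and $\Sigma\sigma(x)=|B(x)|-vn(x)$. If some point of $A(x)$ is at distance one from $u$, then $\sigma(x,u)\ge\pi/100$.*

(b) *For almost all packings, $\tau\ge0$ and*
$$\Sigma\tau(x)=|H(x)|-vn(x)-\varepsilon\big(|B(x)|-vn(x)\big).$$

In particular, the half-discs alone cover an area of at least $\sqrt3/2$ per point. The hexagonal packing leaves no room in this inequality, so a correction of constant size could make the scores negative. This is why the form of the bound (3) is needed.

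**5.2. *The birth rates.***

**Proposition 3.** *There is an absolute constant $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $\lambda(x,u)$ depends on $x$ only through $x\cap B(u,2)$, then there are a score μ and a constant $c$ such that, for almost all packings, $\mu\ge0$ and*
$$I\mu(x)=|H(x)|-vn(x)-c\,\big(L^2-vn(x)\big). \tag{6}$$

*Proof.* Choose an absolute constant $\zeta>0$ such that $\zeta\sum_{u'\in x}\mathrm e^{-|u-u'|}\le1$ for all packings $x$ and all $u$. Define a smoothed version of σ by
$$\tilde\sigma(x,u)=\sigma(x,u)+\zeta\sum_{u'\in x}\mathrm e^{-|u-u'|}\big(\sigma(x,u')-\sigma(x,u)\big).$$
Then $\Sigma\tilde\sigma=\Sigma\sigma$ and $\tilde\sigma(x,u)\ge\zeta\sum_{u'\in x}\mathrm e^{-|u-u'|}\sigma(x,u')$.

We first show that $\tilde\sigma$ controls the free space. Let $u\in x$ and $w\in A(x)$. On a shortest segment from $u$ to $w$, the first point belonging to $A(x)$ is at distance one from some $u'\in x$. This $u'$ satisfies $\sigma(x,u')\ge\pi/100$ and $|u-u'|+|u'-w|\le|u-w|+2$. Thus
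$$\mathrm e^{-|u-w|}\le C\sum_{u'\in x}\mathrm e^{-|u-u'|}\sigma(x,u')\,\mathrm e^{-|u'-w|},$$
and integration over $w$ gives
$$\int_{A(x)}\mathrm e^{-|u-w|}\,\mathrm dw\le C\tilde\sigma(x,u). \tag{7}$$

Next write $\tilde\sigma=\sum_jh_j$, where $j$ runs through the integer points of $\mathbb T$. Here $h_j$ collects the terms with $u'-u\in j+[0,1)^2$, and $h_0$ also includes the leading term σ. The score $h_j$ is bounded by $C\mathrm e^{-|j|}$ and has domain $K_j=B(0,4)\cup B(j,4)$, of area at most $32\pi$. The set $K_j^{[m]}$ is covered by the three discs of radius $R=4m+8$ centred at $0$ and $\pm j$. Hence, for every $\xi\in\mathbb T$,
$$\sum_j\mathrm e^{-|j|}\,1[\xi\in K_j^{[m]}]\le CR^2\mathrm e^{R-|\xi|}\le C\mathrm e^{5m-|\xi|}. \tag{8}$$
Similarly, $1[\xi\in K^{[m]}]\le C\mathrm e^{5m-|\xi|}$ if $K$ is a fixed disc serving as the domain of τ.

Apply Proposition 1, with $\bar\lambda=\lambda_0$, to τ and to each $h_j$, and add up the results for the $h_j$. We obtain
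$$I(\tau+\eta_1)=\Sigma\tau-c_1|A|,\qquad I(\tilde\sigma+\eta_2)=\Sigma\sigma-c_2|A|,$$
where $|c_i|\le C\lambda_0$ and, by (3), (7) and (8), $|\eta_i|\le C\lambda_0\tilde\sigma$. Put
$$t=\frac{\varepsilon-c_1}{1+c_2},\qquad \mu=\tau+\eta_1+t(\tilde\sigma+\eta_2).$$
If $\lambda_0$ is small enough, then $\varepsilon/2\le t\le1$ and $\mu\ge\tau+(\varepsilon/2-2C\lambda_0)\tilde\sigma\ge0$. The choice of $t$ makes $\varepsilon-t$ and $c_1+tc_2$ equal; call their value $c$. Then
$$I\mu=|H|-vn-c\,(|B|-vn)-c|A|,$$
which is (6), since $|A|+|B|=L^2$. ∎

**5.3. *The optimal superposition.***

**Theorem 2.** *There is $\beta_0>0$ such that, for $d=2$ and $0<\beta\le\beta_0$,*
$$\alpha^*=\beta\exp\Big(-\frac{\sqrt3}{2}\,p(\beta)\Big).$$

*Proof.* By Theorem 1, it is enough to show that $\alpha=\beta\mathrm e^{-vp(\beta)}$ is attainable. On packings in $\mathbb T$, consider the weights
$$W_{a,b}(x)=a^{n(x)}\mathrm e^{b|H(x)|},\qquad0<a\le\beta,\quad0\le b\le\beta .$$
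Their Papangelou intensities are
$$\lambda(x,u)=a\,1[u\notin B(x)]\,\mathrm e^{b|H(u)\setminus H(x)|}\le\bar\lambda:=\beta\mathrm e^{\pi\beta/2},$$
and these depend on $x$ only through $x\cap B(u,2)$. Choose $\beta_0$ so that $\bar\lambda\le\min(\lambda_0,1/(8\pi))$. Write $\mathrm E_{a,b}$ for expectation under $W_{a,b}$. Since $\mathrm E_{a,b}\,n\le\bar\lambda L^2$, we have $v\,\mathrm E_{a,b}\,n\le L^2/2$.

Let $a=a(b)$ solve
$$\frac{\mathrm d\ln a}{\mathrm db}=-v\,\frac{L^2-\mathrm E_{a,b}|H|}{L^2-v\,\mathrm E_{a,b}\,n},\qquad a(0)=\beta. \tag{9}$$
The right side is smooth in $(\ln a,b)$ and takes values in $[-2v,0]$. So the solution exists on $[0,\beta]$ and is non-increasing, and there is a unique $\alpha_L\in(0,\beta]$ with $a(\alpha_L)=\alpha_L$.

*The path is increasing.* For each $b$, let μ and $c$ be given by Proposition 3. Taking expectations in (6) shows that the fraction in (9) equals $1-c$. Therefore
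$$\partial_b\ln W_{a(b),b}=|H|-v(1-c)\,n=I\mu+cL^2 .$$
By Lemma 2, the process $U_L$ with weight $W_{\beta,0}$ and the process $U_L'$ with weight $W_{\alpha_L,\alpha_L}$ satisfy $U_L\preceq U_L'$.

*The end point.* By (9), the quantity $\ln a+vb-vL^{-2}\ln Z(W_{a,b})$ has derivative zero along the path. Hence
$$\ln\alpha_L+v\alpha_L-vL^{-2}\ln Z(W_{\alpha_L,\alpha_L})=\ln\beta-vL^{-2}\ln Z(W_{\beta,0}).$$
Lemma 1(a) and (5) give $L^{-2}\ln Z(W_{\alpha_L,\alpha_L})=\alpha_L+O(1/L)$. Lemma 1(a) also gives $L^{-2}\ln Z(W_{\beta,0})\to p(\beta)$. Consequently $\alpha_L\to\alpha$.

*The limit.* Fix a bounded Borel set $S$ and a bounded increasing $F$. We use Lemma 1(b) twice: to compare $U_L$ with the conditional law of $X\cap Q$ given $X\setminus Q$, and to compare $U_L'$ with the swept process with parameter $\alpha_L$. If $D_L$ follows Poisson$(S,\alpha_L)$, this gives
$$\mathrm EF(X\cap S)=\mathrm EF(U_L\cap S)+o(1)\le\mathrm EF(U_L'\cap S)+o(1)\le\mathrm EF(D_L)+o(1).$$
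As $L\to\infty$, the law of $D_L$ tends to Poisson$(S,\alpha)$ in total variation. So α is attainable. ∎

**Remark 2.** For $\beta\le\beta_0$, Theorem 2 gives $\rho^{(n)}\le(\alpha^*)^n$ almost everywhere for all $n$. The proof of Theorem 1 shows that no smaller constant has this property. So $\alpha^*$ is also the best constant in Ruelle's bound for hard discs at low activity. Its expansion begins
$$\alpha^*=\beta-\frac{\sqrt3}2\beta^2+\Big(\frac38+\frac{\sqrt3\,\pi}4\Big)\beta^3+O(\beta^4).$$

## 6. Arbitrary dimension.

Optimal packings are unknown in most dimensions. Nevertheless, Theorem 1 always gives the size of $\beta-\alpha^*$ at low activity to within a factor of two.

**Theorem 3.** *For every $d\ge1$,*
$$\frac{v_d}2\le\liminf_{\beta\to0}\frac{\beta-\alpha^*}{\beta^2}\le\limsup_{\beta\to0}\frac{\beta-\alpha^*}{\beta^2}\le v_d .$$

*Proof.* The last inequality follows from Theorem 1 and $p(\beta)\le\beta$. For the first, fix $\delta>0$.

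*A packing inequality.* Every finite packing $x\subset\mathbb R^d$ satisfies
$$|B(x)|\ge v_d\,n(x). \tag{10}$$
To see this, place $x$ in a torus of large side $\ell$, and let $P$ be a uniformly translated largest packing of that torus. Since $x\cup(P\setminus B(x))$ is a packing, $n(x)\le n(P\cap B(x))$. Taking means gives $n(x)\le N_\ell\,\ell^{-d}|B(x)|$, and we let $\ell\to\infty$.

We need a local form of (10). Let $x$ be a packing in $\mathbb T$, and put $Q_y(R)=y+[-R,R]^d$. For each $y\in\mathbb T$, divide the amount $|B(x)\cap Q_y(R+1)|$ as follows. Each point of $x\cap Q_y(R)$ receives $v_d$. The remainder, which is non-negative by (10), is shared equally among the points of $x\cap Q_y(R+2)$; if there are no such points, there is nothing to share. Let $s(x,u)$ be the integral over $y$ of what $u$ receives, divided by $(2R+2)^d$. For a large fixed $R$, this is a local score with
$$\Sigma s(x)=|B(x)|,\qquad s\ge v_d\big(R/(R+1)\big)^d\ge v_d-\delta/2 .$$

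*A path of marked processes.* Give each point $u$ a mark $t_u\in[0,1]$. Lemmas 1 and 2 and Proposition 1 hold for marked points, with the same proofs. Every integral over a point then includes its mark, while balls, domains and $A(x)$ refer to positions only. In the definition of $c_m$, the mark of $w_m$ is integrated too.

Put $x_t=\{u\in x:t_u\le t\}$ and $\varphi(t)=(1-t)v_d-\delta$. For small $\alpha>0$ and $0\le b\le\alpha$, define on marked packings
$$W_b(x)=\alpha^{n(x)}\exp\Big((\alpha-b)\sum_{u\in x}\varphi(t_u)+b\int_0^1|B(x_t)|\,\mathrm dt\Big).$$
The Papangelou intensity depends on $x$ only through $x\cap B(u,2)$, and is at most $2\alpha$ when α is small. With the marks ignored, $W_0$ defines the hard core process on $\mathbb T$ with activity
$$\beta=\alpha\int_0^1\mathrm e^{\alpha\varphi(t)}\,\mathrm dt=\alpha+(v_d/2-\delta)\alpha^2+O(\alpha^3). \tag{11}$$
At the other end, thin Poisson$(Q,\alpha)$ as in Section 5.1, but in the order of independent uniform marks. This is the Matérn type III process. By the argument for (5), its weight is $\alpha^{n(x)}\exp(\alpha\int_0^1|B(x_t)\cap Q|\,\mathrm dt)$, so Lemma 1 applies to it and $W_\alpha$.

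*The path is increasing.* We have $\partial_b\ln W_b=\Sigma h$ for the local score
$$h(x,u)=\int_{t_u}^1s(x_t,u)\,\mathrm dt-\varphi(t_u)\ge\delta/2 .$$
Apply Proposition 1 to $h$ and to $s$, obtaining $(\eta,c)$ and $(\eta',c')$. All four are $O(\alpha)$, uniformly in $b$ and $L$. Put $\gamma=c/(1+c')$ and $\mu=h+\eta-\gamma(s+\eta')$. Then
$$I\mu=\Sigma h-\gamma(|A|+|B|)=\Sigma h-\gamma L^d,\qquad\mu\ge\delta/2-O(\alpha).$$
So Lemma 2 applies for all small α. Letting $L\to\infty$ as in the proof of Theorem 2, we find that α is attainable at the activity (11). Every small β has this form, and hence $\alpha^*\le\beta-(v_d/2-\delta)\beta^2+O(\beta^3)$. Finally, δ was arbitrary. ∎

Let ρ be the intensity of $X$. A superposition with intensity β, such as that of Møller and Berthelsen (2012), adds $\beta-\rho$ points per unit volume, while an optimal one adds $\alpha^*-\rho$. The fraction saved is thus $(\beta-\alpha^*)/(\beta-\rho)$. Since
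$$\rho=\beta\,\mathrm P(X\cap B(0)=\emptyset)=\beta-\omega_d\beta^2+O(\beta^3),$$
Theorems 2 and 3 have the following consequence.

**Corollary 1.** *As $\beta\to0$, every limit point of the fraction saved lies between $1/(2^{d+1}\Delta_d)$ and $1/(2^d\Delta_d)$. For $d=2$ the fraction converges to $\sqrt3/(2\pi)$.*

**Remark 3.** Klartag (2025) proved that $\Delta_d\ge c\,d^2\,2^{-d}$ for an absolute constant $c>0$. So in the low activity limit, no superposition saves more than a fraction $O(d^{-2})$ of the added points. Conversely, any upper bound on the saving gives a lower bound on $\Delta_d$.

**Remark 4.** The proof of Theorem 2 gives a very small $\beta_0$, which we have not tried to optimize. It establishes that the optimal complementary process exists, but does not provide a fast way to simulate it. We do not know whether equality holds in Theorem 1 for all β in the plane, or for small β when $d\ge3$.

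## Appendix A.

**Proof of Lemma 1.** The two weights agree on configurations avoiding the layer of width 2 along $\partial Q$. Let $Z_0$ be the contribution of these configurations. The layer has volume at most $4dL^{d-1}$, so both normalizing constants lie between $Z_0$ and $Z_0\exp(4d\bar\lambda L^{d-1})$. This proves (a).

For (b) we use the coupling of Fernández, Ferrari and Garcia (2002). Let $U_t$ and $U_t'$ be birth-death processes with birth rates λ and λ′ and death rate one, started from ∅. Drive them by the same proposed births of rate $\bar\lambda$, the same uniform acceptance variables, and the same lifetimes. Their laws converge to those given by $W$ and $W'$ (Preston, 1977). The symmetric difference of $U_t$ and $U_t'$ has intensity function
$$q_t(u)=\int_0^t\mathrm e^{-(t-r)}\,\mathrm E|\lambda(U_r,u)-\lambda'(U_r',u)|\,\mathrm dr\le\bar\lambda .$$
If $u$ is at distance more than 2 from $\partial Q$, the two rates differ only when the processes differ in $B(u,2)$. Then
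$$q_t(u)\le\bar\lambda\sup_r\int_{B(u,2)}q_r(w)\,\mathrm dw\le\tfrac12\sup_r\sup_{w\in B(u,2)}q_r(w).$$
By induction, $q_t\le2^{-m}\bar\lambda$ on $S$. Integrate over $S$ and let $t\to\infty$. ∎

**Proof of Proposition 2(a).** Let $V(u)$ be the intersection of $B(u)$ with the Voronoi cell of $u$, and put $\sigma(x,u)=|V(u)|-v$. This score has domain $B(0,2)$ and the required sum.

We recall the classical bound $|V(u)\cap B(u,r)|\ge v$ for $r=1/\sqrt3$ (Fejes Tóth, 1953; see also Hales, 2000). An open disc of radius $r$ contains at most two points of a packing, so the caps cut from $B(u,r)$ by the other Voronoi cells are disjoint. A cap subtends an angle $\psi\le\pi/3$ at $u$, and leaves in its sector a triangle of area $(\sin\psi)/6\ge\sqrt3\,\psi/(4\pi)$. An uncut sector of angle ψ has area $\psi/6\ge\sqrt3\,\psi/(4\pi)$. The angles add up to $2\pi$, which gives the bound.

If $w\in A(x)$ and $|w-u|=1$, then the closure of the convex set $V(u)$ contains $w$ and $B(u,1/2)$. So it contains the disc of radius $1/10$ centred at $u+\frac45(w-u)$. This disc misses $B(u,r)$, whence $\sigma(x,u)\ge\pi/100$. ∎

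For part (b) we need an elementary fact about three discs whose boundaries pass through a common point.

**Lemma 3.** *Let $c_1,c_2,c_3$ lie in this order, possibly with $c_2\in\{c_1,c_3\}$, on an arc of length less than π of the unit circle about $o$. Let Γ be the set of points $o+s(c_1-o)+t(c_3-o)$ with $s,t>0$, and let $E=B(c_1)\cup B(c_3)$. Then:*

(i) $B(c_1)\cap B(c_3)\subseteq B(c_2)$;

(ii) $B(c_2)\setminus E\subseteq\Gamma$;

(iii) *if $c_1$ and $c_3$ are higher than $o$, every point of $\Gamma\setminus E$ is higher than the lower of $c_1$ and $c_3$.*

*Proof.* Take $o=0$. For a unit vector $c$, we have $w\in B(c)$ if and only if $w\cdot c>|w|^2/2$. For given $w$, such $c$ form a possibly empty arc of length less than π, centred at the direction of $w$. If the arc contains $c_1$ and $c_3$, it contains $c_2$. If it contains $c_2$ but neither of the others, it lies strictly between them. This gives (i) and (ii).

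If $w=sc_1+tc_3\in\Gamma\setminus E$, then $|w|^2=s\,w\cdot c_1+t\,w\cdot c_3\le(s+t)|w|^2/2$. So $s+t\ge2$, which gives (iii). ∎

**Proof of Proposition 2(b).** All constructions take place within a bounded distance of a given point, so we work in the complex plane. We assume that the points of $x$ have distinct heights, which holds for almost all packings. The score may be set to zero where this fails near $u$.

The *lower neighbours* of $u\in x$ are the points of $x\cap B(u,2)$ that are lower than $u$. With $u$ fixed, call a location *covered* if it lies in $B(y)$ for some lower neighbour $y$. Let $a_+(u)$ and $a_-(u)$ be the uncovered areas of the right and left quarter-discs that make up $H(u)$. Let $\ell_+(u)$ and $\ell_-(u)$ be the uncovered lengths of their horizontal sides. Assigning each point of $H(x)$ to the lowest half-disc containing it gives
$$|H(x)|=\sum_{u\in x}\big(a_+(u)+a_-(u)\big). \tag{12}$$

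Take $u=0$ and consider the right quarter-disc; the left one is treated by reflection. A lower neighbour with non-positive real part covers no point of its closure. Any other lower neighbour has the form
$$y=2\cos\chi\;\mathrm e^{-\mathrm i\phi},\qquad0<\chi\le\pi/3,\quad0<\phi<\pi/2 .$$
Put $\theta_y=\chi-\phi$, so that $y=\mathrm e^{\mathrm i\theta_y}+\mathrm e^{\mathrm i(\theta_y-2\chi)}$. For $0\le\psi\le\pi/2$, the disc $B(y)$ contains $\mathrm e^{\mathrm i\psi}$ if and only if $\psi<\theta_y$. Let
$$\theta=\theta_+(u)=\max\big(0,\max_y\theta_y\big)\in[0,\pi/3),\qquad z=\mathrm e^{\mathrm i(\theta-\pi/3)}.$$
Thus θ is the least $\psi\ge0$ for which $\mathrm e^{\mathrm i\psi}$ is uncovered, and $0$, $\mathrm e^{\mathrm i\theta}$, $z$ form an equilateral triangle. The first two steps show that
$$a_+(u)\ge\frac{\sqrt3}4+\frac12\Big(\frac\pi6-\theta_+(u)\Big)+\frac{\ell_+(u)}{512}. \tag{13}$$

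*Step 1: the covered region.* Apply Lemma 3(i) with $o=\mathrm e^{\mathrm i\theta_y}$ to the points $0$, $\mathrm e^{\mathrm i(\theta_y-\pi/3)}$ and $y$. Seen from $o$, they have directions $\theta_y-\pi$, $\theta_y-2\pi/3$ and $\theta_y-2\chi$. We get $B(0)\cap B(y)\subseteq B(\mathrm e^{\mathrm i(\theta_y-\pi/3)})$. So a point $\varrho\,\mathrm e^{\mathrm i\psi}$ of the quarter-disc which has $\psi>\theta$ and is covered by $y$ satisfies
$$0<\varrho<2\cos(\psi-\theta_y+\pi/3)\le2\cos(\psi-\theta+\pi/3).$$
It therefore lies in the small cap $G$ cut from $B(z)$ by the chord $[0,\mathrm e^{\mathrm i\theta}]$.

The covered region is thus contained in the union of $G$ and the sector $\{\psi\le\theta\}$. These are disjoint parts of the quarter-disc, with areas $\pi/6-\sqrt3/4$ and $\theta/2$. Subtracting these areas from $\pi/4$ gives the first two terms on the right of (13).

*Step 2: an uncovered part of the cap.* Let δ be the minimum of 1 and the distances from $z$ to the lower neighbours. For $0<t<1$ we have $|t-z|^2\le1-t(1-t)$, so the point $t$ is covered if $t(1-t)>2\delta$. Hence $\ell_+(u)\le8\delta$. It remains to find an uncovered part of $G$ with area at least $\delta/64$, and we may assume $\delta>0$.

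Use polar coordinates about $z$ in which $0$ and $\mathrm e^{\mathrm i\theta}$ have angles $\pm\pi/6$. A lower neighbour $y$ lies outside $B(0)\cup B(\mathrm e^{\mathrm i\theta})$. By Lemma 3(iii) with $o=z$, its angle is $\pm(\pi/6+\gamma)$ with $0\le\gamma\le5\pi/6$. Its radius $r$ satisfies $r\ge\delta$ and $r\ge2\cos\gamma$.

Let $w$ have radius $\varrho<1$ and angle in $[-\pi/12,\pi/12]$. Then $r\ge2\varrho\cos\gamma$. Since $\cos\gamma-\cos(\gamma+\pi/12)\ge1-\cos(\pi/12)\ge1/30$,
$$|w-y|^2\ge\varrho^2+r\big(r-2\varrho\cos(\gamma+\pi/12)\big)\ge\varrho^2+\frac{r\varrho}{15}\ge\varrho^2\Big(1+\frac\delta{15}\Big).$$
This is at least one if $\varrho^2\ge1-\delta/16$. The points $w$ satisfying this last condition lie in $G$, because $\sqrt{15/16}\,\cos(\pi/12)>\sqrt3/2$. They fill an area $\pi\delta/192\ge\delta/64$. This proves (13).

*Step 3: pairing the quarter-discs.* Suppose that $\theta=\theta_+(u)>\pi/6$, so that the middle term of (13) is negative. Among the lower neighbours with $\theta_y=\theta$, let $y$ be the lowest, and say that $u$ *selects* $y$. We claim that
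$$\theta_-(y)\le\pi/3-\theta_+(u). \tag{14}$$
Put $o=y-\mathrm e^{\mathrm i\theta}$ and $m=y+\mathrm e^{\mathrm i(\theta+2\pi/3)}$. The points $y$, $m$, $u$ lie on the unit circle about $o$, in the directions $\theta$, $\theta+\pi/3$, $\theta+\pi-2\chi$. Also, $u$ is higher than $y$, which is higher than $o$. By Lemma 3(ii) and (iii), every point of $B(m)\setminus(B(y)\cup B(u))$ is higher than $y$. As $x$ is a packing, no lower neighbour of $y$ can then lie in $B(m)$. So $m$ is uncovered from the point of view of $y$. It lies on the left arc of $H(y)$ at elevation $\pi/3-\theta$, which proves (14).

Moreover, $y$ is selected by at most one point in this way. Indeed, $\chi-\phi>\pi/6$ implies $1\le|u-y|<\sqrt3$ and $0<\phi<\pi/6$. Two such points, at distances $r,r'$ from $y$, would have squared distance less than $r^2+r'^2-\sqrt3\,rr'$. This convex function is at most one at the corners of $[1,\sqrt3]^2$, and hence on the whole square. That contradicts the hard core.

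Whenever $u$ selects $y$, transfer the amount $(\theta_+(u)-\pi/6)/2$ from $a_-(y)$ to $a_+(u)$. Do the same with left and right interchanged. By (13), (14) and the uniqueness just shown, each quarter-disc then holds at least $\sqrt3/4+\ell_\pm/512$. Let $s(x,u)$ be the total held by the two quarter-discs of $u$, minus $v$. This is a local score, and by (12),
$$\Sigma s(x)=|H(x)|-vn(x),\qquad 512\,s(x,u)\ge\ell_+(u)+\ell_-(u). \tag{15}$$

*Step 4: the lower half-discs.* From a point of $B(x)\setminus H(x)$, move vertically upwards until first entering $H(x)$. This happens within distance one, at a point on the horizontal side of a unique half-disc $H(u)$. The entrance point is not in the open set $H(x)$, so it is not covered by a lower neighbour of $u$. Let $e(x,u)$ be the area of the set of starting points that lead to $u$. Then $e$ is a local score with
$$\Sigma e(x)=|B(x)|-|H(x)|,\qquad e(x,u)\le\ell_+(u)+\ell_-(u).$$
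By (15), the score $\tau=(512\,s-e)/513$ is non-negative and has the required sum. ∎
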